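# Egalitarian Random Assignment with an Unknown Common Scoring Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random assignment of $m$ objects to $n$ agents with additive utilities, where an agent may receive any number of objects. All agents turn their rankings into utilities by the same scoring vector, and the mechanism sees only the rankings. We ask what fraction of the optimal ex ante egalitarian value it can guarantee for all scoring vectors at once. For $n\ge m$ the answer is $\Theta(m^{-2/5})$, and a polynomial-time mechanism attains it. For $n=m$, ordinal mechanisms that are truthful or SD envy-free, including random serial dictatorship and probabilistic serial, guarantee only $O(1/n)$. With quasi-polynomially many objects, every ordinal mechanism is limited to $O(1/n)$.

## 1 Introduction

We examine how well the worst-off agent in a random assignment can be protected when only rankings are reported. Aziz et al. [3] measure this by the ratio between the egalitarian value that a mechanism achieves and the optimal one. They prove that no ordinal mechanism guarantees more than $O(1/n)$. Up to a constant, rankings then do not help at all, since dividing every object equally already guarantees $1/n$.

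Their proof and their experiments use different kinds of utilities. In the proof, one agent cares almost only about her first choice, while the others care about two objects. In the experiments, a single *scoring vector*, Borda or exponential, is applied to every ranking. There, random serial dictatorship (RSD) and probabilistic serial (PS) perform far better than the worst-case bound.

This suggests a question. *If all agents use the same scoring vector, do their rankings suffice to approximate the optimal egalitarian value?* When the vector is known, a linear program finds the optimum. We consider the case where it is unknown, so that one assignment has to be good for Borda scores, exponential scores, approval scores and everything in between. Equivalently, we ask how safely a designer who evaluates assignments by a scoring vector can avoid choosing one.

### 1.1 Our contributions

Let $\mathrm{guar}(J)$ be the worst ratio of a mechanism $J$ over all rankings and all common scoring vectors. Our results are the following.

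- There is a polynomial-time ordinal mechanism $J$ with $\mathrm{guar}(J)=\Omega(m^{-2/5})$ for all $n$ and $m$.
- For *any* ordinal mechanism $J$: $\mathrm{guar}(J)=O(\min\{n,m\}^{-2/5})$.
- For *any* ordinal mechanism $J$ that is truthful or SD envy-free: $\mathrm{guar}(J)\le 8/n$ when $m\ge n\ge4$.
- For *any* ordinal mechanism $J$: $\mathrm{guar}(J)\le 24/n$ once $m$ exceeds a threshold of size $n^{O(\log n)}$.

The first two bounds match whenever $n\ge m$. In particular, with $n$ agents and $n$ objects, a common scoring vector raises the best ordinal guarantee from $\Theta(n^{-1})$ to $\Theta(n^{-2/5})$, while RSD and PS stay at $\Theta(n^{-1})$.

The mechanism puts prices on the objects. For any prices, it finds bundles of total price $O(m^{2/5})$ that give every agent at least the optimal value under every scoring vector. The exponent comes from an extremal inequality for monotone sequences. The constant in our proof of this inequality is very large, and we have not tried to reduce it.

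### 1.2 Related work

The closest work is that of Chakrabarty and Swamy [6], who introduced simultaneous approximation over all common scoring vectors for *utilitarian* welfare. In matching markets they obtain a factor of $2$, and they show that RSD and PS lose $\Omega(\sqrt n)$. Their reduction to approval vectors uses the fact that the utilitarian welfare of an outcome is linear in the scores. Egalitarian welfare is not linear, because different agents are worst off under different scores. To our knowledge the egalitarian question has not been studied, and the best earlier guarantee for it is the $1/n$ of proportional mechanisms [3].

Egalitarian rules for a *given* scoring vector have been studied for indivisible goods by Baumeister et al. [4] and for a public budget by Airiau et al. [1]. Viappiani [10] treats uncertain scoring vectors in voting through minimax regret. Demeulemeester and Pereyra [7] define an ordinal Rawlsian assignment that gives lexicographic priority to the worst ranks. Halpern and Shah [8] bound the utilitarian loss of ordinal allocation rules for arbitrary normalized utilities. Our passage from prices to an allocation is the standard multiplicative weights method for packing problems [2, 9].

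## 2 Preliminaries

There is a set $N$ of $n\ge2$ agents and a set $O$ of $m\ge2$ objects. We write $[a]=\{1,\dots,a\}$. A *bundle* is a vector in $\mathbb R_{\ge0}^O$. A *random allocation* $p$ gives each agent $i$ a bundle $p_i$, with $\sum_i p_i(o)\le1$ for every object $o$. Here $p_i(o)$ is the probability that $i$ receives $o$. As in [3], the number of objects per agent is unrestricted and objects may remain unallocated.

Each agent has a strict ranking of $O$. A *scoring vector* is a nonzero vector $s$ with $s_1\ge\dots\ge s_m\ge0$. Under $s$, every agent has value $s_k$ for her $k$-th object, and her utility $u_i$ is linear in her bundle. An *ordinal mechanism* maps the rankings to a random allocation without seeing $s$. We use the following measures.

- The *egalitarian value* of $p$ is $\min_i u_i(p_i)/\sum_k s_k$. Rescaling an agent's utilities does not change it, so the agents need only share $s$ up to scale.
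- $\mathrm{OPT}(s)=\max_p\min_i u_i(p_i)$ is the optimal egalitarian value without the normalizing denominator, which cancels in ratios.
- For fixed $n$ and $m$, $\mathrm{guar}(J)$ is the infimum of $\min_i u_i(p_i)/\mathrm{OPT}(s)$ over all rankings and all $s$, where $p$ is the output of $J$.

The ratio is continuous in $s$, so requiring strictly decreasing scores would not change $\mathrm{guar}(J)$.

An ordinal mechanism is *truthful* if, for every $s$, no agent can gain by misreporting her ranking. It is *SD envy-free* if, for every $k$, each agent receives at least as much of her top $k$ objects as any other agent does. It is *proportional* if its egalitarian value is always at least $1/n$, in which case $\mathrm{guar}(J)\ge1/n$. RSD is truthful, PS is SD envy-free, and both are proportional [3, 5].

## 3 Theoretical Results

We begin by showing that a common scoring vector does not improve the guarantee of the standard mechanisms.

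**Theorem 1.** *Let $m\ge n\ge4$. For any ordinal mechanism $J$ that is SD envy-free or truthful, $\mathrm{guar}(J)\le8/n$.*

*Proof.* Fix objects $a_1,a_2$. Give each agent $i$ a backup object $z_i\notin\{a_1,a_2\}$, using each object at most twice. For $h\in\{1,2\}$, let $R_i^h$ be a ranking that starts with $a_h,z_i$. Let $R^*$ start with $a_1,a_2$.

Suppose that one agent $i$ has ranking $R^*$ and every other agent $j$ has $R_j^1$ or $R_j^2$. For $s=(1,1,0,\dots,0)$, giving $a_1$ to $i$ and sharing the backups shows that $\mathrm{OPT}(s)\ge1/2$. It suffices to find such a profile in which $i$ receives at most $4/n$ of $a_1$ and $a_2$ together.

If $J$ is SD envy-free, let at least $(n-2)/2$ of the other agents rank each $a_h$ first. Each of them receives at least as much of $a_h$ as $i$ does, so $i$ receives at most $2/n$ of it.

If $J$ is truthful, let every agent $j$ choose between $R_j^1$ and $R_j^2$ uniformly and independently. Let $\xi_i^h$ be the share of $a_h$ that $i$ receives by reporting $R_i^h$ against the choices of the others. The agents' shares of their first choices add up to at most $2$, so $\sum_i\mathbb E[\xi_i^1+\xi_i^2]\le4$. Fix $i$ and choices of the others with $\xi_i^1+\xi_i^2\le4/n$. By truthfulness for the scores $(1,0,\dots,0)$, reporting $R^*$ gives $i$ at most $\xi_i^h$ of $a_h$. ∎

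**Corollary 1.** *For $m=n$, $\mathrm{guar}(RSD)=\Theta(n^{-1})$ and $\mathrm{guar}(PS)=\Theta(n^{-1})$.*

We next consider arbitrary ordinal mechanisms. In the following construction, any agent may turn out to need valuable objects, while the scores that suit her make almost everyone else cheap to satisfy.

**Theorem 2.** *For any ordinal mechanism $J$, $\mathrm{guar}(J)=O(\min\{n,m\}^{-2/5})$.*

*Proof.* Let $b=\lfloor(\min\{n,m\}/3)^{1/5}\rfloor$. We may assume $b\ge2$, and we show $\mathrm{guar}(J)\le20/b^2$. We use the following objects, where $w\in[b]$ and $h\in[b^3]$.

| Set | Contents | Weight of each object |
|---|---|---|
| $O_0$ | $b$ objects | $b^4$ |
| $O_1$ | $3b^3$ objects, among them $x_1,\dots,x_{b^3}$ | $b^2$ |
| $O_2$ | the $b^4$ objects $y_{w,h}$ | $b$ |
| $O_3$ | $b^4$ disjoint blocks $Z_{w,h}$ of $b$ objects | $0$ |

These are at most $3b^5\le m$ objects. Any further objects have weight $0$, so the total weight is $5b^5$.

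Give each agent a label $(u,w,h)\in[b]\times[b]\times[b^3]$, using each label at most $\lceil n/b^5\rceil\le2n/b^5$ times. Put
$$\beta_{u,w}=2b^2(b+1-u)+w,\qquad \gamma_{u,w}=2b^2(b+1-u)+b(b+2-w).$$
An agent with label $(u,w,h)$ ranks

- objects of $O_0$ in positions $1,\dots,u$;
- objects of $O_1$, starting with $x_h$, in positions $u+1,\dots,\beta_{u,w}$;
- objects of $O_2$, starting with $y_{w,h}$, in positions $\beta_{u,w}+1,\dots,\gamma_{u,w}$;
- the block $Z_{w,h}$ in the next $b$ positions, followed by all remaining objects.

This is possible because $1\le\beta_{u,w}-u\le3b^3$ and $1\le\gamma_{u,w}-\beta_{u,w}\le b^4$.

Under $J$, some agent receives a bundle of weight at most $5b^5/n$. Let her label start with $(u,w)$. Define $s_k$ to be the weight of her $k$-th object for $k\le\gamma_{u,w}$, and $0$ afterwards. This is a scoring vector, and her utility under it is at most $5b^5/n$.

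Now assign a bundle to every label $(u',w',h)$ as follows.

| Case | Bundle | Position of its objects | Score at least |
|---|---|---|---|
| $u'<u$ | $b^{-2}$ of $x_h$ | $u'+1\le u$ | $b^4$ |
| $u'>u$ | $b^{-1}$ of each object of $Z_{w',h}$ | $\le\gamma_{u',w'}+b\le\beta_{u,w}$ | $b^2$ |
| $u'=u,\ w'<w$ | $y_{w',h}$ | $\beta_{u,w'}+1\le\beta_{u,w}$ | $b^2$ |
| $u'=u,\ w'>w$ | $Z_{w',h}$ | $\le\gamma_{u,w'}+b\le\gamma_{u,w}$ | $b$ |
| $u'=u,\ w'=w$ | $x_h$ | $u+1\le\beta_{u,w}$ | $b^2$ |

The second row uses $b(b+2)\le2b^2$. Every bundle is worth at least $b^2$ to an agent with that label. Summed over labels, each row uses at most one unit of any object, and no object occurs in more than two rows. Scaling the bundles by $b^5/(4n)$ therefore gives a random allocation. Hence $\mathrm{OPT}(s)\ge b^7/(4n)$, and the ratio is at most $20/b^2$. ∎

With enough objects, the benefit of a common scoring vector disappears. A better guarantee than $O(1/n)$ must therefore depend on $m$.

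**Theorem 3.** *Let $L=\lceil64\ln n\rceil$ and $m\ge2(n+1)n^L$. For any ordinal mechanism $J$, $\mathrm{guar}(J)\le24/n$.*

*Proof.* There are sets $A_1,\dots,A_n\subseteq[L]$ with $|A_i\setminus A_j|\ge L/8$ for all $i\ne j$. Indeed, for uniformly random sets, Hoeffding's inequality shows that each ordered pair fails with probability at most $e^{-L/32}\le n^{-2}$.

For each $l\in[L]$, take one common block $C_l$ and one private block for each agent, all disjoint and of size $n^l$. Agent $i$ begins her ranking with one block for each $l=1,\dots,L$ in turn. She uses $C_l$ if $l\in A_i$ and her private block otherwise. Her $l$-th block ends at position $K_l=n+\dots+n^l\le2n^l$.

Give the objects of $C_l$ weight $n^{-l}$ and all other objects weight $0$. Under $J$, some agent $i$ receives weight at most $L/n$. Put
$$s_k=\sum_{l\in A_i:\;k\le K_l}n^{-l}.$$
The term indexed by $l$ contributes to her utility at most $2/n$ from her earlier blocks, plus the weight that she receives from $C_l$. Her utility is thus at most $3L/n$.

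Giving $i$ all common blocks and everyone else her private blocks yields utility at least $|A_i|$ for $i$ and at least $|A_i\setminus A_j|$ for each $j\neq i$. Hence $\mathrm{OPT}(s)\ge L/8$. ∎

We now construct a mechanism that matches Theorem 2 for $n\ge m$. Fix prices $q_o\ge1/(2m)$ with $\sum_oq_o\le1$. Let $f_i(k)$ be the reciprocal of the lowest price among the top $k$ objects of agent $i$, and let $f_i(0)=0$. Then
$$f_i\text{ is nondecreasing},\qquad f_i(0)=0,\qquad k\le f_i(k)\le2m\quad(k\in[m]).\tag{1}$$
For $i,j\in N$, possibly equal, define
$$c(i,j)=\sum_{k\ge1}\frac{f_j(k)-f_j(k-1)}{f_i(k)},\qquad d_i=\sum_{j\in N}\frac1{c(i,j)},\qquad w_{ij}=\frac1{c(i,j)\,d_i}.$$
One unit of money buys agent $j$ at most $f_j(k)$ units of her top $k$ objects. The number $c(i,j)$ is what agent $i$ must pay to match these amounts for all $k$ at once.

Define the bundle $x_i$ as follows. For every $k\in[m]$, add
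$$\sum_jw_{ij}^2\,\bigl(f_j(k)-f_j(k-1)\bigr)$$
units of a cheapest object among the top $k$ of agent $i$. This bundle may contain more than one unit of an object.

**Lemma 1.** *The bundle $x_i$ has price $1/d_i$, and $u_i(x_i)\ge\mathrm{OPT}(s)$ for every scoring vector $s$.*

*Proof.* The price is $\sum_jw_{ij}^2c(i,j)=1/d_i$.

Fix $s$ and let $\alpha_j=\sum_ks_k(f_j(k)-f_j(k-1))>0$. Since $s$ is nonincreasing, $\alpha_j\ge s_kf_j(k)$ for every $k$. The $k$-th object of agent $j$ costs at least $1/f_j(k)$. Her utility for any bundle is therefore at most $\alpha_j$ times its price.

In an optimal allocation, her bundle thus costs at least $\mathrm{OPT}(s)/\alpha_j$. All these bundles together cost at most $1$, so $\sum_j1/\alpha_j\le1/\mathrm{OPT}(s)$. Since $\sum_jw_{ij}=1$, the Cauchy–Schwarz inequality gives
$$u_i(x_i)\ \ge\ \sum_jw_{ij}^2\alpha_j\ \ge\ \Bigl(\sum_j1/\alpha_j\Bigr)^{-1}\ \ge\ \mathrm{OPT}(s).\qquad∎$$

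The next lemma bounds the total price of the bundles. We prove it in Section 4.

**Lemma 2.** *For any functions $f_1,\dots,f_n$ satisfying (1), $\sum_i1/d_i=O(m^{2/5})$, with an absolute constant.*

**Theorem 4.** *There is a polynomial-time ordinal mechanism $J$ with $\mathrm{guar}(J)=\Omega(m^{-2/5})$ for all $n$ and $m$.*

*Proof.* Let $\rho=4m^2$ and $H=4m^3$. Start with $y_o=1$ for each object and repeat the following $H$ times.

1. Set $q_o=\lceil m y_o/\sum_{o'}y_{o'}\rceil/(2m)$.
2. Compute the bundles $x_i$ at these prices, and their loads $\ell_o=\sum_ix_i(o)$.
3. Multiply each $y_o$ by $1+\ell_o/\rho$.

Let $\Lambda$ be the largest total load of an object over all rounds. Give each agent the sum of her $H$ bundles divided by $\Lambda$. This is a random allocation that depends only on the rankings. All prices are multiples of $1/(2m)$, so all numbers have polynomial length and the running time is polynomial.

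The prices satisfy $q_o\ge1/(2m)$, $\sum_oq_o\le1$ and $y_o/\sum_{o'}y_{o'}\le2q_o$. Since $c(i,j)\le2m$, the bundles of one round cost at most $2m$ in total, and so $\ell_o\le\rho$.

Let $R=O(m^{2/5})$ be the bound of Lemma 2. Each round multiplies $\sum_oy_o$ by at most $1+2R/\rho$, and it multiplies $y_o$ by at least $2^{\ell_o/\rho}$. Therefore $2^{\Lambda/\rho}\le me^{2RH/\rho}$, which gives $\Lambda/H\le(1+2R)/\ln2$. By Lemma 1, every agent has utility at least
$$\frac H\Lambda\,\mathrm{OPT}(s)\ \ge\ \frac{\ln 2}{1+2R}\,\mathrm{OPT}(s)$$
under every scoring vector $s$. ∎

Theorems 2 and 4 together give the main result.

**Corollary 2.** *For $n\ge m$, the best guarantee of an ordinal mechanism under an unknown common scoring vector is $\Theta(m^{-2/5})$.*

## 4 The Total Price of the Bundles

Let $b\ge2$ be the least power of two with $b^5\ge2m$. We must show that $\sum_i1/d_i=O(b^2)$. Extend each function by $f_i(k)=b^5$ for $k>m$. This can only increase the numbers $c(i,j)$ and $1/d_i$, and now $f_i(k)\ge k$ for all $k\le b^5$. We omit the subscript when the agent is clear.

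### 4.1 Checkpoints

For $0<y\le b^5$, let $T_i(y)=\min\{k:f_i(k)\ge y\}$. Then
$$c(i,j)=\int_0^{b^5}\frac{dy}{f_i(T_j(y))}.$$
Call $[U,L]$ a *checkpoint* of the ordered pair $(i,j)$ if $f_i(T_j(y))\ge L$ for all $y\in(U,b^5]$. A checkpoint remains one if $U$ is increased or $L$ is decreased. Two rules follow directly from the definition.

- **(R1)** If $f_j(k)\le U$ and $f_i(k')\ge L$ for some $k'\le k+1$, then $[U,L]$ is a checkpoint.
- **(R2)** If $T_i(\lambda)\le T_j(\lambda)$, then $[\lambda,\lambda]$ is a checkpoint.

Any sequence of checkpoints $[U_1,L_1],\dots,[U_a,L_a]$ gives
$$c(i,j)\le U_1+\frac{U_2}{L_1}+\dots+\frac{U_a}{L_{a-1}}+\frac{b^5}{L_a}.\tag{2}$$
To see this, put $U_0=0$, $L_0=1$ and $U_{a+1}=b^5$. Classify each $y$ by the largest $l\le a$ with $y>U_l$. Then $y\le U_{l+1}$, and the integrand is at most $1/L_l$.

A group $G$ of agents has *cost* $C_G$ if $\min\{c(i,j),c(j,i)\}\le C_G$ for all $i,j\in G$. If a set $S$ is partitioned into groups, then Cauchy–Schwarz gives
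$$\sum_{i,j\in S}\frac1{c(i,j)}\ \ge\ \sum_G\frac{|G|^2}{2C_G}\ \ge\ \frac{|S|^2}{2\sum_GC_G}.\tag{3}$$
When bounding the cost of a group, we may choose which of two agents to call $i$. This provides one checkpoint of the form (R2) for free, which we mark with a star.

### 4.2 Irregular agents

Let $\varepsilon=1/(8\cdot12^6)$, and let $g$ be a power of two with $1\le g\le b^\varepsilon$. Put $r=b/g^4$ and $P=bg^2$. An agent is *$g$-regular* if
$$f(r)\le b^2\qquad\text{and}\qquad b^3/g^5\le f(P)\le b^3g.$$
Regular agents resemble those in Theorem 2, whose purchasing power jumps to about $b^3$ near position $b$. The next lemma shows that other agents are cheaper to serve.

**Lemma 3.** *There is an absolute constant $C_0$ such that, for every nonempty set $Y$ of agents none of whom is $g$-regular,*
$$\sum_{i,j\in Y}\frac1{c(i,j)}\ \ge\ \frac{g\,|Y|^2}{C_0b^2}.$$

*Proof.* **Step 1: a common position.** Let $t+1$ be the first position at which at least $|Y|/3$ agents of $Y$ have $f(t+1)>b^3g$.

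Suppose that at least $|Y|/3$ agents of $Y$ have $f(t)<b^2/g$. For $i$ of the first kind and $j$ of the second, (R1) gives the checkpoint $[b^2/g,b^3g]$. Then $c(i,j)\le2b^2/g$ for at least $|Y|^2/9$ pairs, and we are done.

Otherwise the set
$$S=\{i\in Y:\ b^2/g\le f_i(t)\le b^3g\}$$
has at least $|Y|/3$ members. By (3), it suffices to partition $S$ into groups of total cost $O(b^2/g)$.

**Step 2: agents with a steep position.** For each power of two $x$ with $1\le x\le r$, put
$$\lambda_x=\sqrt{b^3x},\qquad\mu_x=\sqrt{b^3/x}.$$
Thus $\lambda_x=x\mu_x$, $\lambda_x\mu_x=b^3$ and $\lambda_r=b^2/g^2$. Call $x$ *steep* for an agent if $f(x)\ge\lambda_x$ and $f(t)\ge b^2x/g$.

Consider the agents whose smallest steep position is $x$, and let $x'=\lfloor x/2\rfloor$. They have $f(x')<\lambda_x$, because either $x'=0$ or $x'$ is not steep. Two such agents have the checkpoints
$$[b^3g,\ b^2x/g],\qquad[b^2\lambda_x,\ b^2\lambda_x]^*.$$
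We place these last, so that the last two terms of (2) are $g\mu_x$ and $\mu_x$.

- The agents with $f(x')\ge\mu_x$ form one group. Starting with the checkpoint $[\lambda_x,\mu_x]$, its cost is at most $\lambda_x+g\lambda_x+g\mu_x+\mu_x\le4g\lambda_x$.
- The agents with $f(x')<\mu_x$ are grouped by the value of $T(\lambda_x)\in[x]$. Within a group, $[\mu_x,x/2]$ is a checkpoint because $f_i(x'+1)\ge x/2$, and $[\lambda_x,\lambda_x]$ is one by (R2). Starting with these two, the cost is at most $\mu_x+2\mu_x+g\mu_x+g\mu_x+\mu_x\le6g\mu_x$. These at most $x$ groups cost at most $6g\lambda_x$ together.

Summing the geometric series over $x$ gives total cost $O(g\lambda_r)=O(b^2/g)$.

**Step 3: four further groups.** From now on, the agents have no steep position. Those with $f(t)<b^3/g^5=b^2r/g$ form one group. Name two of them so that $T_i(b^{7/2})\le T_j(b^{7/2})$, and let $x$ be the largest power of two with $b^2x/g\le f_j(t)$. Then $1\le x<r$, and $f_j(x)<\lambda_x\le b^2/g^2$ since $x$ is not steep. The checkpoints
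$$[b^2/g^2,\ x],\qquad[2b^2x/g,\ b^2/g],\qquad[b^{7/2},b^{7/2}]^*$$
give cost at most $b^2/g^2+2b^2/g+gb^{3/2}+b^{3/2}=O(b^2/g)$.

Every remaining agent has $b^3/g^5\le f(t)\le b^3g$. She also has $f(r)<b^2/g^2$, since $r$ is not steep. All pairs of remaining agents therefore have the checkpoints
$$\mathsf A=[b^2/g^2,\ b/g^4],\qquad\mathsf B=[b^3g,\ b^3/g^5].$$
As these agents are not $g$-regular, $f(P)$ lies outside the interval from $b^3/g^5$ to $b^3g$. We form three groups, using (R1) at position $P$ or $r$.

| Group | Checkpoints |
|---|---|
| $f(P)<b^3/g^5$ | $\mathsf A,\ [b^3/g^5,\,bg^2],\ \mathsf B,\ [b^4,b^4]^*$ |
| $b^3g<f(P)<b^4$ | $\mathsf A,\ [b^2,b^2]^*,\ \mathsf B,\ [b^4,\,b^3g]$ |
| $f(P)\ge b^4$ and $f(r)\ge bg^2$ | $[b^2/g^2,\,bg^2],\ \mathsf B,\ [b^4,b^4]^*$ |

In each row, every term of (2) is at most $\max\{b^2/g,\ bg^5\}=b^2/g$.

**Step 4: agents whose functions rise quickly.** The agents still left have $T(b^4)\le P$ and $f(r)<bg^2$. All their pairs have the checkpoints $\mathsf A'=[bg^2,b/g^4]$ and $\mathsf B$. Below, $z$ ranges over $\{b^2,b^4\}$. Associate with each agent the five distances
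$$T(\sqrt b),\qquad T(z)-T(z/\sqrt b),\qquad T(z\sqrt b)-T(z).$$

Let $W_l=g^{8\cdot12^l}$, so that $W_6\le b$. One of the six disjoint intervals $(W_l,W_{l+1}]$, $0\le l\le5$, contains none of her distances. We treat each value of $l$ separately, and write
$$W=W_l,\qquad E=W^6,\qquad D=E^2=W_{l+1}.$$
Then $W\ge g^8$ and $E\le\sqrt b$. Each distance is either *short* (at most $W$) or *long* (greater than $D$).

Say that an agent *lingers* if $z/E\le f(k)\le zE$ for some $z$ and some positive multiple $k\le P+D$ of $D$. Group the lingering agents by one such pair $(k,z)$. There are at most $4P/D$ groups. According to the value of $z$, use the checkpoints
$$\mathsf A',\ [b^2E,\,b^2/E],\ \mathsf B,\ [b^4,b^4]^*\qquad\text{or}\qquad\mathsf A',\ [b^2,b^2]^*,\ \mathsf B,\ [b^4E,\,b^4/E].$$
Each group has cost at most $5bg^5E$. Their total cost is at most $20b^2g^7/E\le20b^2/g$.

Group the other agents by the value of $T(b^4)-T(b^2)$, by which distances are long, and by the exact values of the short distances. There are at most $P(W+2)^5$ groups. Name two members of a group so that $T_i(b^2)\le T_j(b^2)$. Then $T_i(z)\le T_j(z)$ for both values of $z$.

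We claim that the five distances give, respectively, the checkpoints
$$[\sqrt b,\ E],\qquad[z/E,\ z/\sqrt b],\qquad[z\sqrt b,\ zE].$$
A short distance is the same for both agents. In that case (R2) applies at the level $\sqrt b$, $z/\sqrt b$ or $z\sqrt b$, and the claim follows from $E\le\sqrt b$. For long distances we argue as follows.

- If $T(\sqrt b)>D$, then $f_j(D)<\sqrt b$ and $f_i(D)\ge D\ge E$.
- If $T(z)-T(z/\sqrt b)>D$, the positions $T(z)-D,\dots,T(z)-1$ include a positive multiple of $D$. There $f<z$, and hence $f<z/E$, since the agent does not linger. So both agents satisfy $z/\sqrt b\le f(T(z)-D)<z/E$.
- If $T(z\sqrt b)-T(z)>D$, the positions $T(z),\dots,T(z)+D-1$ include a positive multiple of $D$. There $f\ge z$, and hence $f>zE$. So both agents satisfy $zE<f(T(z)+D)<z\sqrt b$.

In each case (R1) proves the claim, using $T_i(z)\le T_j(z)$ in the last two.

Now apply (2) to the sequence
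$$[\sqrt b,E],\ \ \mathsf A',\ \ [b^2/E,b^{3/2}],\ \ [b^2,b^2],\ \ [b^{5/2},b^2E],\ \ \mathsf B,\ \ [b^4/E,b^{7/2}],\ \ [b^4,b^4],\ \ [b^{9/2},b^4E].$$
Each of the ten terms is at most $\max\{\sqrt b,\ bg^5/E\}=bg^5/E$. The total cost of these groups is at most
$$P(3W)^5\cdot10\,bg^5/E=O(b^2g^7/W)=O(b^2/g).$$
All agents of $S$ have now been placed in groups. ∎

### 4.3 Proof of Lemma 2

We first record a counting bound. Let $X$ be a nonempty set of agents with $c(i,j)\le B$ for all $i,j\in X$. Suppose that $\sum_{i,j\in Y}1/c(i,j)\ge|Y|^2/A$ for every $Y\subseteq X$. Taking $Y$ to be the $a$ agents of $X$ with the smallest $d_i$ shows that the $a$-th smallest value is at least $a/A$. Every value is also at least $|X|/B$. Hence
$$\sum_{i\in X}\frac1{d_i}\ \le\ \int_0^{|X|}\min\Bigl\{\frac Ay,\frac B{|X|}\Bigr\}\,dy\ \le\ A\bigl(1+\ln(1+B/A)\bigr).\tag{4}$$

Two $g$-regular agents have the checkpoints $[b^2,b/g^4]$ and $[b^3g,b^3/g^5]$, by (R1) at $r$ and $P$. Thus $c(i,j)\le3b^2g^5$ in both orders.

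Let $X_g$ consist of the agents for whom $g$ is the least power of two in $[1,b^\varepsilon]$ that makes them $g$-regular. Let $X_\infty$ consist of the agents with no such $g$. We bound the contribution of each set to $\sum_i1/d_i$.

- Agents in $X_1$ have $d_i\ge|X_1|/(3b^2)$, so they contribute at most $3b^2$.
- For $g\ge2$, no agent of $X_g$ is $(g/2)$-regular. By Lemma 3, (4) applies with $A=2C_0b^2/g$ and $B=3b^2g^5$. The contribution is $O(b^2(1+\log g)/g)$, and these terms sum to $O(b^2)$ over the powers of two.
- For $X_\infty$, apply Lemma 3 with the largest power of two $g\le b^\varepsilon$. Then (4) applies with $A=2C_0b^{2-\varepsilon}$ and $B=b^5$. The contribution is $O(b^{2-\varepsilon}\log b)=O(b^2)$.

Altogether $\sum_i1/d_i=O(b^2)=O(m^{2/5})$. ∎

## 5 Conclusion

With at least as many agents as objects, a common but unknown scoring vector allows an ordinal mechanism to secure a $\Theta(m^{-2/5})$ fraction of the optimal egalitarian value, and no more. For $n=m$ this is a polynomial improvement over unrestricted utilities. It cannot be obtained by an ordinal mechanism that is truthful or SD envy-free.

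We have not determined the best guarantee for every pair $(n,m)$. For $m>n$ it lies between $\Omega(\max\{n^{-1},m^{-2/5}\})$ and $O(n^{-2/5})$, and it equals $\Theta(n^{-1})$ beyond the threshold of Theorem 3. The transition between these regimes is open. It would also be interesting to know the answer for convex scoring vectors, a class that contains both the Borda and the exponential scores.
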